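# The Memory Exponent of Optimal Gradient Checkpoint Search on Randomly Wired Computation Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient checkpointing trains a chain of $n$ equal-size layers in $\Theta(\sqrt n)$ memory with one extra forward pass. Feng and Huang extended it to arbitrary computation graphs by optimizing over decompositions into Independent Segments, which have one entry and one exit. We determine what this restriction costs on a chain of equal-size tensors in which each skip connection of length $k$ is present independently, with probability $p_k=\beta k^{-2}+O(k^{-3})$ and $p_k<1$. For $0<\beta<1$, the optimal memory is $\Theta(n^{1/(1+\theta)})$ with high probability, where $\theta\in(0,1)$ is the root of an explicit integral equation. Nesting the segments to a fixed depth $r$ gives $\Theta(n^{1/(1+\theta+\dots+\theta^r)})$, and unlimited nesting gives $n^{1-\theta+o(1)}$. For $\beta\ge1$, the expected memory is linear even with unlimited nesting. In contrast, segments with several inputs need only one extra forward pass to reach expected memory $\Theta(\sqrt n)$ for $\beta<1$ and $O(\sqrt{n\log n})$ for $\beta\ge1$. The proof rests on an exact recursion for the law of the smallest Independent Segment around a vertex.

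## 1. Introduction

The tensors kept for backpropagation often decide how deep a network can be trained on a given device. Gradient checkpointing keeps a few of them, the Gradient Checkpoints (GCs), and recomputes the others during the backward pass. On a chain of $n$ equal-size layers, one re-forward reduces the memory to about $2\sqrt n$ [4].

Feng and Huang [6] carry this idea to arbitrary computation graphs. Their GCs must divide the graph into Independent Segments (IS), each attached to the rest of the graph only at one source and one target. They search these divisions in polynomial time, minimizing the memory of the GCs plus that of the largest segment. The best division can still be expensive, because overlapping skip connections destroy segments. We ask how expensive it is on a typical sparse graph, and how much can be recovered by recomputing more often.

We study a chain of equal-size tensors with independent random skip connections. A connection of length $k$ has probability $p_k=\beta k^{-2}+O(k^{-3})$, with $p_k<1$. The inverse square is the law that favors no scale: a layer is bypassed by about $\beta\log2$ connections in each octave of lengths. For $0<\beta<1$, define

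$$\kappa(z)=\int_0^{1-z}\Big[\Big(1+\frac zt\Big)\Big(1+\frac z{1-z-t}\Big)\Big]^{\beta}dt\qquad(0<z<1).\tag{1}$$

We show that there is exactly one $\theta=\theta(\beta)\in(0,1)$ with

$$\theta\int_0^1\big(\kappa(z)-1\big)\,z^{-\theta-1}\,dz=1.\tag{2}$$

**On these graphs, the best division into IS uses $\Theta(n^{1/(1+\theta)})$ memory with high probability, and no amount of nested recomputation brings IS below $n^{1-\theta-o(1)}$.** As $\beta$ increases from 0 to 1, $\theta$ decreases continuously from 1 to 0. From $\beta=1$ on, IS save at most a constant factor in expectation. The exponents depend only on $\beta$. They are unchanged if all connections shorter than any fixed length are deleted, which makes the number of connections per layer as small as one likes.

For example, at $\beta=1/2$, numerical evaluation of Eqn. (2) gives $\theta\approx0.243$. The optimal IS solution then uses about $n^{0.805}$ memory, and about $n^{0.757}$ with unlimited nesting. Segments with several inputs reach order $n^{0.5}$ with a single re-forward. No proof below uses these numerical values.

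## 2. Related Work

On a chain, $r$ nested re-forwards give memory of order $n^{1/(r+1)}$, and unlimited nesting gives order $\log n$ [4, 8]. Feng and Huang [6] introduced the IS search for general graphs. Hong et al. [10] improved its running time on chains.

Other methods allow several tensors to cross the boundary of a segment. Kusumoto et al. [13] cut the graph along lower sets. They also point out that a network in which every layer feeds the output cannot be segmented in the manner of [4], so the existence of bad graphs is known. Jain et al. [11] use integer programming, and Kumar et al. [12] use tree decompositions. To our knowledge, no earlier work determines the memory of IS on a random family or gives a lower bound there for nested IS. Table 1 summarizes our results.

Randomly wired networks were studied experimentally by Xie et al. [14], with other graph generators. Our graph is one-dimensional inverse-square long-range percolation with all nearest-neighbor edges present. The value $\beta=1$ is already known to be special for connectivity [1] and for cut points [5] in long-range percolation. We borrow the use of cut points from [2, 5] in Section 6.

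The closest probabilistic result is by Benjamini, Jonasson, Schramm and Tykesson [3]. They find the intensity at which a Poisson process of hyperbolic lines stops leaving a line uncrossed, and they settle the critical case. This is a continuum counterpart of our threshold. The exponent in Eqn. (2), which governs the regime below the threshold, appears to be new.

**Table 1.** Expected memory for $n$ equal-size tensors, with $r$ fixed. The column for the plain chain is classical. The last two columns are proved here.

| Approach | Plain chain | $0<\beta<1$ | $\beta\ge1$ |
|---|---|---|---|
| IS, one re-forward [6] | $\Theta(\sqrt n)$ | $\Theta(n^{1/(1+\theta)})$ | $\Theta(n)$ |
| IS, $r$ nested re-forwards | $\Theta(n^{1/(r+1)})$ | $\Theta(n^{1/(1+\theta+\dots+\theta^r)})$ | $\Theta(n)$ |
| IS, unlimited nesting | $\Theta(\log n)$ | $n^{1-\theta+o(1)}$ | $\Theta(n)$ |
| Multi-tensor cuts [13], one re-forward | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ | $O(\sqrt{n\log n})$ |

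## 3. Overview

In Section 4, we consider a fixed chain with skip connections. We bound its memory from both sides by counting the vertices that lie inside no short IS.

In Section 5, we make the connections random. We derive a recursion for the length of the smallest IS around a vertex, extract its tail exponent (Theorem 1), and deduce the memory bounds (Theorem 2).

In Section 6, we compare IS with multi-tensor cuts (Theorem 3). Section 7 concludes.

Every tensor has unit size. Sizes within a constant factor of each other would change only the constants. We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ when this holds in both directions. Constants may depend on the sequence $(p_k)$ and on fixed parameters such as $r$ and $\varepsilon$. "With high probability" means with probability tending to 1.

We use two published inequalities for independent random variables.

- **Harris [9].** Increasing events of independent Bernoulli variables are positively correlated.
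- **Finner [7].** If $f_1,\dots,f_s$ are nonnegative functions of independent variables, and each variable is used by at most $q$ of them, then $\mathbb E\prod_j f_j\le\prod_j(\mathbb E f_j^q)^{1/q}$.

## 4. Linear Computation Graph with Skip Connections

### 4.1 Independent Segments and Memory Cost

**Definition 1. Skip Chain:** a directed graph $H$ whose vertices are an integer interval $[a,b]$, or all of $\mathbb Z$. It contains every edge $(v,v+1)$ and some *skip edges* $(i,j)$ with $j-i\ge2$.

An interval $[i,j]$ has length $j-i$ and interior $(i,j)$. We write $H[I]$ for the subgraph induced on an interval $I$. An edge $(i,j)$ *passes over* $v$ if $i<v<j$.

**Definition 2. Independent Segment (IS):** an interval $[i,j]$ with $i<j$ such that every edge with an endpoint in $(i,j)$ has both endpoints in $[i,j]$.

This is the definition of [6] specialized to skip chains. There, the inner vertices of a segment lie between its source and target and have no outside neighbors. If there is any inner vertex, the chain edges force all of $(i,j)$ to be inner. A skip edge joining two GCs has no inner vertex and costs nothing.

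A set $S\subseteq(a,b)$ of GCs divides $[a,b]$ into *pieces*, the intervals between consecutive points of $S\cup\{a,b\}$. We call $S$ *feasible* if every piece is an IS.

**Definition 3. Nested Memory Cost:** for a skip chain on $[a,b]$, let $M_0(H)=b-a-1$, and for $r\ge1$ let

$$M_r(H)=\min_{S\text{ feasible}}\Big(|S|+\max_{\text{pieces }Q}M_{r-1}(H[Q])\Big).$$

Let $M_\infty(H)=\min_r M_r(H)$.

Here $M_0$ is the cost of regular training. The cost $M_1$ is the optimum of Eqn. (2) of [6], without the two terminals. For $r>1$, the re-forward of a segment may itself be checkpointed. The empty set is feasible, so $M_r\le M_{r-1}$.

If two IS share an interior vertex, their intersection is an IS. Hence a vertex $v$ that lies in the interior of some IS lies in the interior of a smallest one, $I_v$. Let $X_v(H)$ be the length of $I_v$, or $\infty$ if there is no such IS.

**Definition 4. Forced Vertex:** an interior vertex $v$ is *$C$-forced* if $X_v(H)>C$. The number of $C$-forced vertices is $N_C(H)$.

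**Lemma 1.** Let $W$ be a subinterval of $H$.

1. If $Q$ is an IS of $H$ and $Q\cap W$ has positive length, then $Q\cap W$ is an IS of $H[W]$.
2. If $W$ is an IS of $H$, then every IS of $H[W]$ is an IS of $H$.
3. Deleting skip edges, or passing from $H$ to $H[W]$, does not increase $M_r$. It also does not increase $X_v$ for a vertex that remains interior.

*Proof.* Parts 1 and 2 follow from Definition 2. Deleting a skip edge destroys no IS. By part 1, a feasible set of $H$ restricts to a feasible set of $H[W]$, whose pieces are subintervals of the old pieces. Part 3 follows, by induction on $r$ in the case of $M_r$. ∎

### 4.2 Forced Vertices and Memory

A feasible set whose pieces have length at most $C$ must contain every $C$-forced vertex. Few other GCs are needed.

**Lemma 2.** For every integer $C\ge1$, a skip chain $H$ of length $n$ has a feasible set of size at most $N_C(H)+2n/C$ whose pieces all have length at most $C$.

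*Proof.* Select all $C$-forced vertices, and consider a resulting piece $[a,b]$ with nonempty interior. For $v\in(a,b)$, the interval $I_v$ has length at most $C$, so its interior contains no forced vertex. Hence $I_v\subseteq[a,b]$, and $[a,b]$ is an IS.

Among these intervals, choose a minimal family $[i_1,j_1],\dots,[i_q,j_q]$ whose interiors cover $(a,b)$. By minimality, we can order it so that

$$a=i_1<\dots<i_q,\qquad j_1<\dots<j_q=b.$$

For $t<q$, the vertex $j_t$ is covered by a later member, so $i_{t+1}<j_t$.

Suppose that an edge $(x,y)$ with an endpoint in $(a,b)$ passes over $i_t$, where $t\ge2$. Then $y\ge j_t$, since $[i_t,j_t]$ is an IS. Next, $x\le i_{t-1}$, since $[i_{t-1},j_{t-1}]$ is an IS. But the edge lies within one member of the family, and no member contains $[i_{t-1},j_t]$. So no such edge exists.

Put $i_{q+1}=b$. We have shown that $[i_s,i_t]$ is an IS for all $s<t$. Each $[i_t,i_{t+1}]$ has length at most $C$. Merge these intervals greedily from the left into groups of length at most $C$. Two consecutive groups have total length above $C$, so at most $2(b-a)/C$ GCs are added. ∎

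Forced vertices also give a lower bound at every nesting depth.

**Lemma 3.** For a skip chain $H$ on $[0,n]$ and an integer $C\ge1$, we have $M_\infty(H)\ge C\,N_C(H)/n$.

*Proof.* For a skip chain on any finite interval, let $q$ be the number of multiples of $C$ in its interior. We prove $N_C\le qM_r$ by induction on $r$.

If $q=0$, the whole interval has length at most $C$, so $N_C=0$. Assume $q\ge1$. The case $r=0$ is immediate. For $r\ge1$, take an optimal feasible set $S$. By Lemma 1(2), a forced vertex outside $S$ is also forced in its piece. Let $q_Q$ count the multiples of $C$ in the interior of the piece $Q$. Then

$$N_C(H)\le|S|+\sum_Q q_Q\,M_{r-1}(H[Q])\le q\,M_r(H).$$

On $[0,n]$ we have $q\le n/C$. ∎

## 5. Random Computation Graph (RCG)

**Definition 5. Random Computation Graph:** fix $\beta>0$ and numbers $p_k\in[0,1)$, $k\ge2$, with $p_k=\beta k^{-2}+O(k^{-3})$. The graph $G$ is the skip chain on $\mathbb Z$ that contains each skip edge $(i,j)$ independently with probability $p_{j-i}$. Its finite version is $G_n=G[0,n]$.

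Write $X=X_0(G)$ and $T(t)=\mathbb P(X>t)$. Put

$$\lambda_k=-\log(1-p_k),\qquad \Lambda(d)=\sum_{k>d}\lambda_k=\frac\beta d+O(d^{-2})\quad(d\ge1).$$

An edge at 0 that is longer than $t$ forces $X>t$. Therefore

$$T(t)\gtrsim1/t\qquad(t\ge1).\tag{3}$$

### 5.1 Recursion for the Smallest IS

For integers $m\ge2$ and $u\ge0$, define

$$w_m(u)=\exp\Big(\sum_{a=1}^{m-1}\Lambda(u+a)\Big)=\Big(\frac{u+m}{u+1}\Big)^{\beta}e^{O(1/(u+1))}.\tag{4}$$

The estimate is uniform in $m$, because $\Lambda(d)=\beta\log(1+1/d)+O(d^{-2})$. The probability that no edge joins $(u,u+m)$ to a negative vertex is $1/w_m(u)$. For $m\le\ell$, let

$$K(m,\ell)=\sum_{u=0}^{\ell-m}w_m(u)\,w_m(\ell-m-u).$$

Set $K(m,\ell)=0$ for $m>\ell$, including $m=\infty$.

**Lemma 4.** For every integer $\ell\ge2$, we have $\mathbb E\,K(X,\ell)=\ell-1$.

*Proof.* Let $\mathcal A$ be the event that $[0,\ell]$ is an IS of $G$. It has positive probability. Fix $0\le i<v<j\le\ell$ and put $m=j-i$. Write $\mathcal A=\mathcal A'\cap\mathcal A''$, where

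- $\mathcal A'$ says that no edge joins $(i,j)$ to the outside of $[0,\ell]$;
- $\mathcal A''$ says that no edge joins $(0,\ell)\setminus(i,j)$ to the outside of $[0,\ell]$.

The event $\{I_v=[i,j]\}$ says that $[i,j]$ is an IS and that no proper subinterval with $v$ in its interior is one. It implies $\mathcal A'$. Both events depend only on vertex pairs with an endpoint in $(i,j)$, and $\mathcal A''$ depends on none of those pairs. Hence

$$\mathbb P(I_v=[i,j]\mid\mathcal A)=\frac{\mathbb P(I_v=[i,j])}{\mathbb P(\mathcal A')}=\mathbb P(I_v=[i,j])\,w_m(i)\,w_m(\ell-j).$$

Sum over all triples $(i,v,j)$. On $\mathcal A$, each of the $\ell-1$ interior vertices has $I_v\subseteq[0,\ell]$, so the left side sums to $\ell-1$. By translation invariance, $\sum_{v\in(i,j)}\mathbb P(I_v=[i,j])=\mathbb P(X=m)$. So the right side sums to $\mathbb E\,K(X,\ell)$. ∎

### 5.2 The Tail Exponent

For $\beta<1$, the function $\kappa$ of Eqn. (1) is the scaling limit of $K$. Set $\kappa(z)=0$ for $1\le z\le\infty$.

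**Lemma 5.** Let $\beta<1$. For integers $m\ge2$ and real $x>m$,

$$\big|K(m,\lfloor x\rfloor)-x\,\kappa(m/x)\big|\lesssim\Big(\frac x{x-m}\Big)^{\beta}\big(m^\beta+\log x\big).$$

*Proof.* Put $D=x-m$, $d=\lfloor D\rfloor$ and $g(t)=(1+m/t)^\beta$. Then

$$x\,\kappa(m/x)=\int_0^Dg(t)\,g(D-t)\,dt,$$

and the claimed bound is $g(D)(m^\beta+\log x)$.

If $D<4$, the sum $K$ is $O(m^{2\beta})$ and the integral is $O(m^{2\beta}D^{1-2\beta})$. Both are $O(m^{2\beta}D^{-\beta})$, hence $O(m^\beta g(D))$.

Let $D\ge4$. For $1\le u\le d-2$ and $t\in[u,u+1]$, Eqn. (4) gives

$$w_m(u)\,w_m(d-u)=g(t)\,g(D-t)\Big(1+O\Big(\frac1t+\frac1{D-t}\Big)\Big).$$

We use symmetry about $D/2$, the monotonicity of $g$, and the bounds $g(D/2)\le2g(D)$ and $g(t)\le1+(m/t)^\beta$. The total error from these terms is then

$$\lesssim g(D)\int_1^{D/2}\frac{g(t)}t\,dt\lesssim g(D)(m^\beta+\log x).$$

The remaining terms $u\in\{0,d-1,d\}$ are each $O(m^\beta g(D))$. So are the integrals over $[0,1]$ and $[d-1,D]$, because $\beta<1$. ∎

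The kernel $\kappa-1$ can change sign. We integrate it against a power to obtain a positive test function.

**Lemma 6.** Let $\beta<1$. Eqn. (2) has a root $\theta\in(0,1)$. For any such root, the function

$$\psi(z)=z^\theta\int_0^z(\kappa(t)-1)\,t^{-\theta-1}\,dt$$

equals $1/\theta$ for $z\ge1$ and satisfies $\psi(z)\asymp z\log(e/z)$ for $0<z\le1$.

*Proof.* Put $y=1/(1-z)$ and substitute $t=(1-z)s$ in Eqn. (1). This gives

$$y\,\kappa(z)=\int_0^1\Big[\Big(1+\frac{y-1}s\Big)\Big(1+\frac{y-1}{1-s}\Big)\Big]^\beta ds=\int_0^1\Big(1+\frac{y(y-1)}{s(1-s)}\Big)^\beta ds.\tag{5}$$

Since $(1+\xi)^\beta-1\asymp\min(\xi,\xi^\beta)$ for $\xi>0$, we get $\kappa(z)-1\asymp z\log(1/z)$ for small $z$. Near $z=1$ we have $\kappa(z)\lesssim(1-z)^{1-2\beta}$, which is integrable. Thus

$$\Phi_\beta(s)=s\int_0^1(\kappa(z)-1)\,z^{-s-1}\,dz$$

is continuous on $[0,1)$, vanishes at 0, and tends to infinity as $s\uparrow1$. A root exists.

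For $z\ge1$, Eqn. (2) gives $\psi(z)=z^\theta\big(1/\theta-(1-z^{-\theta})/\theta\big)=1/\theta$. For small $z$, the estimate on $\kappa$ gives $\psi(z)\asymp z\log(1/z)$. By continuity, it remains to show that $\psi>0$ on $(0,1]$.

**Case (1) $\beta\ge1/2$:** both factors in the first integrand of Eqn. (5) are at least $y$. So $\kappa\ge1$ on $(0,1)$, and $\psi>0$.

**Case (2) $\beta<1/2$:** that integrand is concave in $y$. Indeed, it is the geometric mean of two positive affine functions, raised to the power $2\beta<1$. Thus $y(\kappa-1)$ is concave in $y$ and vanishes at $y=1$. So $\kappa-1$ changes sign at most once on $(0,1)$, from positive to negative. The function $z^{-\theta}\psi(z)$ therefore first increases and then possibly decreases. It is positive near 0 and at 1, so it is positive throughout. ∎

**Theorem 1.** In the RCG of Definition 5, the following hold.

**(a)** If $0<\beta<1$, Eqn. (2) has a unique root $\theta\in(0,1)$, and $T(t)\asymp t^{-\theta}$ for $t\ge1$. The map $\beta\mapsto\theta$ is a continuous decreasing bijection of $(0,1)$.

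**(b)** If $\beta\ge1$, then $\mathbb P(X=\infty)>0$.

*Proof of (a).* Fix any root $\theta$. Set $\psi(\infty)=1/\theta$ and $h(L)=L\,\mathbb E\,\psi(X/L)$. With $Y=\min(X,L)$, Lemma 6 gives

$$h(L)\asymp\mathbb E\big[Y\log(eL/Y)\big]=\int_0^L\log(L/t)\,T(t)\,dt.\tag{6}$$

In particular $h(L)\gtrsim\mathbb EY$, and Eqn. (3) gives $h(L)\gtrsim\log^2L$.

For every $2\le m\le\infty$, the definition of $\psi$ yields

$$L^\theta\psi(m/L)-(2L)^\theta\psi(m/(2L))=\int_L^{2L}x^{\theta-1}\big(\kappa(m/x)-1\big)\,dx.$$

Let $L\ge2$, put $m=X$ and take expectations. By Lemma 4, the right side becomes

$$\int_L^{2L}x^{\theta-2}\Big(\mathbb E\big[x\,\kappa(X/x)-K(X,\lfloor x\rfloor)\big]+O(1)\Big)\,dx.$$

Both terms in the bracket vanish when $X>x$. For $m<2L$, the integral of $(x/(x-m))^\beta$ over $[\max(L,m),2L]$ is $O(L)$. Lemma 5 and Jensen's inequality therefore give

$$\big|h(L)-2^{\theta-1}h(2L)\big|\lesssim\log L+\mathbb E[X^\beta;\,X\le2L]\lesssim\log L+h(L)^\beta.$$

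Equivalently,

$$\frac{h(2L)}{h(L)}=2^{1-\theta}\big(1+O(\delta(L))\big),\qquad\delta(L)=\frac{\log L}{h(L)}+h(L)^{\beta-1}.$$

Since $h(L)\gtrsim\log^2L$, we have $\delta(L)\to0$. Since $\theta<1$, it follows that $h(2^j)$ grows exponentially in $j$. Then $\sum_j\delta(2^j)<\infty$, and multiplying the ratios gives $h(2^j)\asymp2^{j(1-\theta)}$. The integral in Eqn. (6) increases with $L$, so

$$\int_0^L\log(L/t)\,T(t)\,dt\asymp L^{1-\theta}\qquad(L\ge1).$$

The left side is at least $L\,T(L)$, which proves $T(L)\lesssim L^{-\theta}$. Inserting this bound on $[0,\eta L]$, for $0<\eta<1$, gives

$$L^{1-\theta}\lesssim L^{1-\theta}\int_0^\eta s^{-\theta}\log(1/s)\,ds+L\,T(\eta L),$$

with a constant independent of $\eta$. For a small fixed $\eta$, the first term on the right can be absorbed. Hence $T(t)\asymp t^{-\theta}$. This holds for every root, so the root is unique.

By uniqueness, $\Phi_\beta(s)<1$ for $s<\theta$ and $\Phi_\beta(s)>1$ for $s>\theta$. For fixed $s\in(0,1)$, the value $\Phi_\beta(s)$ is continuous and strictly increasing in $\beta$. It tends to $-s/(1-s)$ as $\beta\downarrow0$ and to infinity as $\beta\uparrow1$. So $\theta$ is a decreasing bijection of $(0,1)$, and is therefore continuous. ∎

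*Proof of (b).* Put $d=\ell-m$. Since $\beta\ge1$, Eqn. (4) gives $w_m(u)\gtrsim m/(u+1)$. Thus

$$K(m,\ell)\gtrsim m^2\,\frac{\log(d+2)}{d+2}.\tag{7}$$

We claim that for large $\ell$, we have $K(m,\ell)\ge\ell$ for all $2\le m\le\ell$. From $e^x\ge1+x$,

$$K(m,\ell)\ge d+1+2\sum_{a=1}^{m-1}\sum_{u=0}^{d}\Lambda(u+a).$$

Each inner sum is at least $\log(\ell/m)-O(1)$. It is therefore at least $1/2$ once $\ell/m$ exceeds a suitable constant, and then $K(m,\ell)\ge d+m=\ell$. For the remaining $m$ we have $m\gtrsim\ell$, and Eqn. (7) gives $K(m,\ell)\gtrsim\ell\log\ell$. This proves the claim.

Lemma 4 can be rewritten as

$$\sum_{m\le\ell}\mathbb P(X=m)\big(K(m,\ell)-(\ell-1)\big)=(\ell-1)\,T(\ell),$$

and for large $\ell$ all terms are nonnegative. Take a large integer $L$ and sum over $L<\ell\le3L$. On the left, keep only the terms with $L<m\le2L$ and $0\le d\le L$. By Eqn. (7),

$$\big(T(L)-T(2L)\big)\,L^2\log^2L\lesssim L^2\,T(L).$$

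Thus $T(2^{j+1})\ge(1-O(j^{-2}))\,T(2^j)$. Each $T(2^j)$ is positive by Eqn. (3), so their limit is positive. ∎

### 5.3 Concentration of Forced Vertices

In this subsection, $\beta<1$. For a set $I$ of consecutive vertices, let $\nu_C(I)$ count the $v\in I$ with $X_v(G)>C$.

**Lemma 7.** Fix $\varepsilon>0$. With probability $1-O(n^{-2})$, every integer $1\le C\le n$ and every set $I\subseteq[0,n]$ of consecutive vertices satisfy

$$\nu_C(I)\le2|I|\,T(C)+n^{1-\theta+\varepsilon}.$$

*Proof.* Fix $C$, $I$ and an integer $1\le B\le n$. Divide $I$ into blocks of $C$ vertices, the last possibly shorter. Let $Y_j$ be the minimum of $B$ and the value of $\nu_C$ on block $j$.

The event $X_v(G)>C$ depends only on vertex pairs with an endpoint at distance less than $C$ from $v$. So each pair affects at most six of the $Y_j$. Finner's inequality and the bound $e^x\le1+2x$ on $[0,1]$ give

$$\mathbb E\exp\Big(\sum_j\frac{Y_j}{6B}\Big)\le\prod_j\Big(1+\frac{2\,\mathbb EY_j}B\Big)^{1/6}\le\exp\Big(\frac{|I|\,T(C)}{3B}\Big).$$

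Hence $\sum_jY_j\le2|I|T(C)+36B\log n$, except with probability $n^{-6}$. With probability $1-O(n^{-2})$, this holds for all $O(n^4)$ choices of $(C,I,B)$. Assume that it does.

Let $B(C)$ be the largest value of $\nu_C$ on at most $C$ consecutive vertices of $[0,n]$, or 1 if that value is 0. With $B=B(C)$, no block is truncated, so

$$\nu_C(I)\le2|I|\,T(C)+36B(C)\log n.\tag{8}$$

Suppose that $C\le C'\le\min(n,\lceil n^{\varepsilon/2}\rceil C)$. Since $\nu_{C'}\le\nu_C$, Eqn. (8) and Theorem 1 give

$$B(C')\lesssim n^{1-\theta+\varepsilon/2}+B(C)\log n.$$

Starting from $B(1)=1$, every $C'\le n$ is reached in at most $\lceil2/\varepsilon\rceil$ such steps. So $B(C')\le n^{1-\theta+\varepsilon/2}(\log n)^{O(1)}$ for all $C'\le n$. Substituting this into Eqn. (8) proves the lemma for large $n$. ∎

For lower bounds we need a local certificate that a vertex is forced. By Theorem 1, we can fix an integer $\alpha\ge3$ such that $T(2C)-T(\alpha C)\gtrsim C^{-\theta}$ for all integers $C\ge1$. Define

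$$W_v=[v-\alpha C,\,v+\alpha C],\qquad\mathcal F_v=\{X_v(G[W_v])>2C\}.$$

By Lemma 1, the event $\mathcal F_v$ is increasing. It implies that $v$ is $2C$-forced in $G$, and also in $G_n$ when $W_v\subseteq[0,n]$.

**Lemma 8.** Fix $\eta>0$ and let $1\le C\le n^{1-\eta}$ be an integer. Let the events $\mathcal E_v\subseteq\mathcal F_v$ be translates of one another. Suppose that $\mathcal E_v$ is determined by $G[W_v]$ and that $\mathbb P(\mathcal E_v)\ge\mathbb P(\mathcal F_v)/4$. Let $R$ count the $v$ for which $W_v\subseteq[0,n]$ and $\mathcal E_v$ holds. Then $R\gtrsim nC^{-\theta}$ with high probability.

*Proof.* If $2C<X_v(G)\le\alpha C$, then $I_v\subseteq W_v$. Let $Q$ be any IS of $G[W_v]$ with $v$ in its interior. By parts 1 and 2 of Lemma 1, $Q\cap I_v$ is an IS of $G$. So $Q\supseteq I_v$, and $\mathcal F_v$ holds. Thus $\mathbb P(\mathcal F_v)\gtrsim C^{-\theta}$, and

$$\mathbb ER\gtrsim nC^{-\theta}\ge n^{1-\theta+\eta\theta}.$$

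The events $\mathcal E_v$ and $\mathcal E_{v'}$ are independent when $|v-v'|>2\alpha C$. Let $I$ range over sets of at most $4\alpha C+1$ consecutive vertices of $[0,n]$. Lemma 7 with $\varepsilon=\eta\theta/2$ gives

$$\operatorname{Var}R\le\mathbb E\big[R\,\max_I\nu_C(I)\big]\lesssim n^{1-\theta+\eta\theta/2}\,\mathbb ER+1=o\big((\mathbb ER)^2\big).$$

Chebyshev's inequality completes the proof. ∎

### 5.4 Memory of the Optimal GCs

For $\beta<1$, put

$$\gamma_r=\frac1{1+\theta+\dots+\theta^r}.$$

This sequence decreases strictly from $\gamma_0=1$ to $1-\theta$, and $1/\gamma_r=1+\theta/\gamma_{r-1}$.

**Theorem 2.** In the RCG of Definition 5, the following hold.

**(a)** If $0<\beta<1$ and $r\ge1$ is fixed, then $M_r(G_n)\asymp n^{\gamma_r}$, both with high probability and in expectation.

**(b)** If $0<\beta<1$ and $\varepsilon>0$ is fixed, then $n^{1-\theta-\varepsilon}\le M_\infty(G_n)\le n^{1-\theta+\varepsilon}$ with high probability. Also $\mathbb E\,M_\infty(G_n)=n^{1-\theta+o(1)}$.

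**(c)** If $\beta\ge1$, then $\mathbb E\,M_\infty(G_n)\asymp n$.

*Proof of (a), upper bound.* Let $\mu=\lceil n^{\gamma_r}\rceil$. Set $C_t=\lceil\mu^{1/\gamma_{t-1}}\rceil$ for $1\le t\le r$, and $C_{r+1}=n$. Then $C_1=\mu$ and $C_{t+1}\asymp\mu\,C_t^\theta$. Assume the conclusion of Lemma 7 with $\varepsilon=\gamma_r-(1-\theta)$.

We show by induction on $t$ that every $Q\subseteq[0,n]$ of length at most $C_{t+1}$ has $M_t(G[Q])\lesssim\mu$. This is clear for $t=0$. For $t\ge1$, Lemma 2 divides $Q$ into IS of length at most $C_t$. By Lemmas 1 and 7, the number of GCs it uses is at most

$$\nu_{C_t}(Q)+2C_{t+1}/C_t\lesssim C_{t+1}C_t^{-\theta}+\mu\lesssim\mu.$$

The induction hypothesis applies to each piece. Taking $t=r$ gives the bound. It fails with probability $O(n^{-2})$, and $M_r\le n$ always, so it also holds in expectation.

*Proof of (a), lower bound.* We use induction on $r$, starting from $M_0(G_n)=n-1$. Suppose that $M_{r-1}(G_m)\ge c\,m^{\gamma_{r-1}}$ with high probability as $m\to\infty$. Put

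$$C=\lceil n^{\gamma_r/\gamma_{r-1}}\rceil,\qquad b=c\,C^{\gamma_{r-1}}.$$

Then $b\asymp nC^{-\theta}\asymp n^{\gamma_r}$, and $C\le n^{1-\eta}$ for some fixed $\eta>0$ and all large $n$. Define

$$\mathcal E_v=\mathcal F_v\cap\{M_{r-1}(G[v-C,v])\ge b\}\cap\{M_{r-1}(G[v,v+C])\ge b\}.$$

All three events are increasing, by Lemma 1. For large $n$, each of the last two has probability at least $1/2$. Harris's inequality gives $\mathbb P(\mathcal E_v)\ge\mathbb P(\mathcal F_v)/4$. By Lemma 8, with high probability there are $R\gtrsim n^{\gamma_r}$ vertices $v$ with $W_v\subseteq[0,n]$ for which $\mathcal E_v$ holds.

Consider any feasible set of $G_n$. If it contains all these vertices, it has size at least $R$. Otherwise, one such $v$ lies in the interior of a piece $Q$. Since $v$ is $2C$-forced, $Q$ has length above $2C$, so it contains $[v-C,v]$ or $[v,v+C]$. By Lemma 1, $M_{r-1}(G[Q])\ge b$. In both cases,

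$$M_r(G_n)\ge\min(R,b)\gtrsim n^{\gamma_r}.$$

The lower bound in expectation follows. ∎

*Proof of (b).* The upper bounds follow from part (a), since $M_\infty\le M_r$ and $\gamma_r\to1-\theta$. For the lower bounds, apply Lemma 8 with $C=\lfloor n^{1-\eta}\rfloor$ and $\mathcal E_v=\mathcal F_v$. With high probability, $N_C(G_n)\gtrsim nC^{-\theta}$. Lemma 3 then gives $M_\infty(G_n)\gtrsim C^{1-\theta}$, and $\eta>0$ is arbitrary. ∎

*Proof of (c).* Let $\rho=\mathbb P(X=\infty)$, which is positive by Theorem 1. Take $C=\lfloor\delta n\rfloor$ with $0<\delta\le1/12$, and let $v\in[n/3,2n/3]$.

If $X_v(G)=\infty$ but $X_v(G_n)\le C$, then some vertex within distance $C$ of $v$ has an edge leaving $[0,n]$. Such an edge has length at least $n/4$, so this happens with probability $O(\delta)$. For a small fixed $\delta$, the vertex $v$ is therefore $C$-forced in $G_n$ with probability at least $\rho/2$. Hence $\mathbb E\,N_C(G_n)\gtrsim n$, and Lemma 3 gives $\mathbb E\,M_\infty(G_n)\gtrsim n$. The upper bound is trivial. ∎

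## 6. Comparison with Multi-Tensor Cuts

We now allow a segment to have several inputs, as in the lower-set strategy of Kusumoto et al. [13].

**Definition 6. Multi-Tensor Cut Strategy:** choose cuts $0=c_0<c_1<\dots<c_q=n$. Store the interior cut vertices, and the tail of every skip edge that passes over a cut. The cost is the number of stored interior vertices plus $\max_t(c_t-c_{t-1}-1)$. The least possible cost is $M^{\rm cut}(H)$.

Every input to a vertex between two consecutive cuts either lies between those cuts or is stored. The segments can thus be recomputed and differentiated from right to left, with one re-forward in total. As in [6], the cost counts forward tensors. Pending gradients belong to stored tensors or to the current segment, so counting them would change the cost by only a constant factor.

**Theorem 3.** Every skip chain $H$ of length $n$ has $M^{\rm cut}(H)\ge2\sqrt n-2$. In the RCG, $\mathbb E\,M^{\rm cut}(G_n)$ is $O(\sqrt{n\log n})$ for every $\beta>0$, and $O(\sqrt n)$ for $\beta<1$.

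*Proof.* With $q$ segments, the cost is at least $(q-1)+(n/q-1)\ge2\sqrt n-2$.

For the upper bounds, fix an integer $L$. The expected number of edges of $G_n$ longer than $L$ is $O(n/L)$. The expected number of shorter skip edges over a given vertex is at most $\sum_{k\le L}kp_k=O(\log L)$. Cutting at the multiples of $L$ therefore costs $O(L+(n/L)\log L)$ in expectation. Taking $L=\lceil\sqrt{n\log n}\rceil$ gives the first upper bound.

Now let $\beta<1$ and $L=\lceil\sqrt n\rceil$. Divide the chain into windows of length $L$, with a shorter remainder at the end. It suffices to choose one cut in each full window so that, in expectation, $O(1)$ skip edges of length at most $L$ pass over it.

First consider an interval $J$ of length $3h$, with $h\ge1$, and the $h$ vertices of its middle third. Call such a vertex *clear* if no skip edge contained in $J$ passes over it. Summing $\lambda_k$ over the relevant pairs gives

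$$\mathbb P(c\text{ is clear})\asymp h^{-\beta},\qquad\mathbb P(c\text{ and }c'\text{ are clear})\lesssim h^{-2\beta}\Big(\frac h{|c-c'|}\Big)^\beta\quad(c\ne c').$$

For the second bound, a pair that passes over both vertices has length above $|c-c'|$. These pairs have total weight at most $\beta\log(h/|c-c'|)+O(1)$. The number of clear vertices thus has mean $\asymp h^{1-\beta}$ and second moment $O(h^{2-2\beta})$. By Cauchy–Schwarz, a clear vertex exists with probability at least some constant $q_0>0$.

Inside a window, place intervals $J_1,\dots,J_s$ with disjoint interiors. Here $J_t$ has length $3h_t$, with $h_t=\lfloor2^{-t}L/3\rfloor$ and $s=\lfloor\log_2(L/3)\rfloor$. Let $\tau$ be the first index whose interval has a clear vertex, and cut at that vertex. If there is none, put $\tau=s+1$ and cut at the left end of the window. By independence, $\mathbb P(\tau\ge t)\le(1-q_0)^{t-1}$.

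For $t\le s$, let $Z_t$ count the skip edges of length at most $L$ that pass over a vertex in the middle third of $J_t$ and are not contained in $J_t$. These edges have length at least $h_t$, so

$$\mathbb EZ_t\lesssim\sum_{\max(2,h_t)\le k\le L}(h_t+k)\,p_k\lesssim t.$$

Let $Z_{s+1}$ count the skip edges of length at most $L$ over the left end of the window. Then $\mathbb EZ_{s+1}\lesssim s+1$.

No edge counted by a $Z_t$ is contained in any of $J_1,\dots,J_s$. So each $Z_t$ is independent of $\tau$. At most $Z_\tau$ skip edges of length at most $L$ pass over the chosen cut, and

$$\mathbb EZ_\tau\lesssim\sum_{t\ge1}t\,(1-q_0)^{t-1}=O(1).\qquad∎$$

Theorems 2 and 3 measure how far the optimum of [6] can be improved with one re-forward. For $0<\beta<1$,

$$\frac{\mathbb E\,M_1(G_n)}{\mathbb E\,M^{\rm cut}(G_n)}\asymp n^{\frac{1-\theta}{2(1+\theta)}}.$$

By Theorem 1, the exponent takes every value in $(0,1/2)$. For $\beta\ge1$, the ratio is $\Omega(\sqrt{n/\log n})$. This is within a factor $O(\sqrt{\log n})$ of the largest ratio possible on any skip chain, because $M_1\le n$ and $M^{\rm cut}\ge2\sqrt n-2$. Once $\theta<1/2$, even IS with unlimited nesting use polynomially more memory than cuts with one re-forward.

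## 7. Conclusion

We determined the memory of optimal Independent Segment checkpointing on chains of equal-size tensors with inverse-square random skip connections. For $\beta<1$, the classical exponent $1/(r+1)$ becomes $1/(1+\theta+\dots+\theta^r)$, and unlimited nesting stops at $1-\theta$. For $\beta\ge1$, the expected memory is linear at every depth. These lower bounds hold for every division of the given graph into IS, so no search algorithm can avoid them. Allowing several tensors to enter a segment restores the square-root law, up to a factor $O(\sqrt{\log n})$ when $\beta\ge1$. The results are asymptotic and make no prediction about the constants for any particular architecture.
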